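# Embedding Tensor Power Dynamics into Equiangular Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article we study the tensor power method on sums of $d$-th powers of the vectors of a real equiangular tight frame (ETF), where $d\ge3$. We show that the power method of any rational symmetric tensor occurs exactly on an invariant subspace of such a sum, with arbitrarily small derivative in the normal directions. For even $d$ the given tensor must be assumed to lie in the interior of the cone of sums of $d$-th powers, and this condition is necessary up to the boundary of the cone. In all of our examples the frame vectors are robust eigenvectors.

For odd $d$, frames whose redundancy is bounded in terms of $d$ alone realize, as an attracting return map, every polynomial map with dyadic coefficients on a compact trapping region. For odd $d\ge5$ such frames can have $2^{\Omega(\sqrt n)}$ robust eigenvectors in dimension $n$. For even $d$, every nonempty compact real algebraic set defined over $\mathbb Q$ is homeomorphic to an attracting set of eigenvectors.

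## 1 Introduction

We write $S^d(\mathbb R^n)$ for the space of real symmetric tensors of order $d$ and dimension $n$, and we assume $d\ge3$ throughout. A tensor $T$ is identified with the form $T(x)=T\cdot x^d$, so that
$$T\cdot x^{d-1}=\tfrac1d\nabla T(x),\qquad T\cdot x^{d-2}=\tfrac1{d(d-1)}\nabla^2T(x).$$
A nonzero vector $x$ is an *eigenvector* if $T\cdot x^{d-1}$ is a multiple of $x$. The *tensor power method* iterates the map
$$\varphi(x)=\frac{T\cdot x^{d-1}}{\|T\cdot x^{d-1}\|}$$
on the unit sphere. A unit eigenvector is *robust* if the iteration converges to it from all nearby points. This holds at any fixed point where the derivative of $\varphi$ has spectral radius less than 1.

**Definition 1.1.** Unit vectors $v_1,\dots,v_m\in\mathbb R^n$ form an *equiangular tight frame* (ETF) if $\sum_i v_iv_i^\top=\frac mnI$ and $|\langle v_i,v_j\rangle|$ is the same for all $i\ne j$. The ratio $m/n$ is the *redundancy*. We call
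$$T=\sum_{i=1}^m v_i^{\otimes d}$$
a *robust ETF tensor* if, in addition, $\sum_iv_i=0$ and every $v_i$ is a robust eigenvector of $T$.

When the generators of a tensor are orthonormal, they are its only robust eigenvectors, and the power method finds one of them from a random start [1]. For general tight frames recovery can fail [11]. The manuscript [4] proposes ETFs as a class for which it should succeed. It analyzes the Mercedes-Benz frame in $\mathbb R^2$, and asks when the frame vectors are the only robust eigenvectors and how fast the method converges (Problems 1.7 and 1.8 there).

Muller, Robeva and Usevich [10] proved that the frame vectors are robust under an explicit inequality, provided that $d$ is even or $\sum_i v_i=0$. They left the study of the other robust eigenvectors open. Later work [3, 13] treats regular simplices and supports the expectation that there are no others in that case. To measure how much can go wrong for general ETFs, we use the following notion.

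**Definition 1.2.** Let $A\in S^d(\mathbb R^N)$ and $\varepsilon>0$. A tensor $T\in S^d(\mathbb R^n)$ *contains an $\varepsilon$-copy of $A$* if there are a constant $c>0$ and a linear isometry $U:\mathbb R^N\to\mathbb R^n$, with image $E$, such that for all $y\in\mathbb R^N$ and $z\in E^\perp$,
$$T\cdot(Uy)^{d-1}=c\,U(A\cdot y^{d-1}),\tag{1.1}$$
$$|\langle z,(T\cdot(Uy)^{d-2})z\rangle|\le c\,\varepsilon\,\|y\|_\infty^{d-2}\|z\|^2.\tag{1.2}$$

By (1.1), the power method of $T$ on $E$ is exactly the power method of $A$. Differentiating (1.1) shows that the symmetric matrix $T\cdot(Uy)^{d-2}$ preserves $E$, and hence $E^\perp$. Thus the derivative of $x\mapsto c^{-1}T\cdot x^{d-1}$ at $Uy$ is block diagonal, and
$$\text{its block on }E^\perp\text{ has norm at most }(d-1)\,\varepsilon\,\|y\|_\infty^{d-2}.\tag{1.3}$$

**Example 1.3.** Let $d$ be odd and $A(y)=\operatorname{Re}(y_1+\mathrm iy_2)^d$. For $d=3$ this is the Mercedes-Benz tensor, up to rotation and scaling. On the unit circle $\|A\cdot y^{d-1}\|=1$, and the power method is $\theta\mapsto-(d-1)\theta$. So a tensor containing an $\varepsilon$-copy of $A$ with $\varepsilon<1/(d-1)$ has an attracting great circle on which the power method is chaotic.

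**Problem 1.4.** Which tensors have an $\varepsilon$-copy in a robust ETF tensor for every $\varepsilon>0$?

There is one immediate obstruction. Equation (1.1) gives $cA(y)=\sum_i\langle U^\top v_i,y\rangle^d$. Hence $A$ must lie in the cone $\mathcal C_d$ of finite sums of $d$-th powers of real linear forms. For odd $d$ this cone is the whole space.

In this article we show that, for rational tensors and up to the boundary of $\mathcal C_d$, there is no other obstruction. In Section 2 we recall Steiner frames, which go back to [7] and were developed in [5]. In Section 3 we prove the main result, Theorem 3.1. In Section 4 we take $d$ odd, and obtain polynomial dynamics and, for $d\ge5$, superpolynomially many robust eigenvectors, all at bounded redundancy. Finally, in Section 5 we take $d$ even, and obtain algebraic sets of attracting eigenvectors and arbitrarily slow polynomial convergence.

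The local robustness theorem of [10] therefore has no global counterpart for general ETFs, in any order $d\ge3$. Our attractors capture open sets of starting vectors; we do not estimate the measure of these sets.

Cubic forms attached to ETFs and to partial Steiner triple systems were studied, for a different purpose, by Fox [6]. Embedding partial designs in complete ones is a classical device, and we use the decomposition theorem of [2] for it. Our main statement is similar in spirit to Tao's universality theorem for the Euler equations [12].

## 2 Tensors generated by Steiner frames

### 2.1 The frames

A *partial Steiner system* consists of a set of points and a family of $k$-element subsets, called blocks, such that any two points lie on at most one block. It is a *Steiner system* if any two points lie on exactly one block. If a Steiner system has $\nu$ points, then each point lies on $r=(\nu-1)/(k-1)$ blocks, and there are $n=\nu r/k$ blocks.

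Suppose that $r=2^s-1$. For $a\in\mathbb F_2^s$ let $\chi_a(h)=(-1)^{a\cdot h}$, and let $\mathbb E$ denote the average over $h\in\mathbb F_2^s$. At each point $p$, match the blocks $B\ni p$ bijectively with the nontrivial characters, and give each character an arbitrary sign. Call the resulting signed character $\chi_{p,B}$. Index the coordinates of $\mathbb R^n$ by the blocks, and put
$$v_{p,h}=r^{-1/2}\sum_{B\ni p}\chi_{p,B}(h)\,e_B\qquad(h\in\mathbb F_2^s).$$

Two distinct vectors with the same $p$ have inner product $-1/r$. Two vectors with different $p$ have inner product $\pm1/r$. By orthogonality of characters, the vectors sum to zero and form a tight frame of redundancy $R=k(r+1)/r$. So they form an ETF, and we denote its tensor by $T$.

**Lemma 2.1.** *If $r\ge2d(k+1)$, then $T$ is a robust ETF tensor of redundancy at most $k+1$.*

*Proof.* This is the computation of [10, Theorems 4.2 and 4.3]. Let $\alpha=1/r$ and let $v$ be a frame vector. Then $T\cdot v^{d-1}=\mu v$, where $\mu=1-\alpha^{d-1}$ for odd $d$, and $\mu=1+\alpha^{d-2}(R-1)$ for even $d$. For $z\perp v$, tightness gives
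$$|\langle z,(T\cdot v^{d-2})z\rangle|\le\alpha^{d-2}R\|z\|^2.$$
Since $R\le k+1$, the derivative of $\varphi$ at $v$ has norm at most $(d-1)\alpha^{d-2}R/\mu<1$. ∎

For $x\in\mathbb R^n$, consider the function $F_p(x)=\sum_{B\ni p}x_B\chi_{p,B}$ on $\mathbb F_2^s$. The tensor $T$ is a positive multiple of $T_0(x)=\sum_p\mathbb E\,F_p(x)^d$, and
$$(T_0\cdot x^{d-1})_B=\sum_{p\in B}\mathbb E\big[F_p(x)^{d-1}\chi_{p,B}\big],\tag{2.1}$$
$$\langle z,(T_0\cdot x^{d-2})z\rangle=\sum_p\mathbb E\big[F_p(x)^{d-2}F_p(z)^2\big].\tag{2.2}$$

### 2.2 Completing partial systems

We use the following case of [2, Theorem 1.2]. For each $k\ge3$ there is $\gamma>0$ such that, for all large $\nu$, a graph on $\nu$ vertices with minimum degree at least $(1-\gamma)\nu$ decomposes into edge-disjoint $k$-cliques, provided that $k-1$ divides every degree and $\binom k2$ divides the number of edges.

**Lemma 2.2.** *For each $k\ge3$ there is a constant $C_k$ with the following property. Take a partial Steiner system with block size $k$ on $\sigma\ge1$ points, which we call old. Suppose that $k\mid r$ and $\nu=(k-1)r+1\ge C_k\sigma$. Then the system extends to a Steiner system on $\nu$ points in which every added block contains at most two old points.*

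*Proof.* We may assume $\gamma\le1/(4k)$. Add $\nu-\sigma$ new points. Call two points adjacent if they lie on a common block, and call a point heavy if its degree is at least $\gamma\nu/2$.

For each nonadjacent pair of old points in turn, add a block consisting of this pair and $k-2$ new points. Choose the new points one at a time. Each must be non-heavy, and neither equal nor adjacent to a point already placed in the block.

We check that this is always possible when $C_k$ is large. Every block contains a pair of old points. So there are at most $\sigma^2/2$ blocks, and old points have degree at most $k\sigma$. New points have degree at most $\gamma\nu/2+k$. Hence all degrees stay at most $\gamma\nu-1$. Each choice must then avoid:

- at most $\sigma\le\nu/4$ old points;
- at most $k^2\sigma^2/(\gamma\nu)\le\nu/4$ heavy points;
- at most $k\gamma\nu\le\nu/4$ points equal or adjacent to those already placed.

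A valid choice therefore exists.

The graph of the remaining nonadjacent pairs has minimum degree at least $(1-\gamma)\nu$. It satisfies the divisibility conditions, because $k-1\mid\nu-1$ and $k\mid r$. Its $k$-cliques contain at most one old point each, and a clique decomposition completes the system. ∎

## 3 Embedding general tensors

**Theorem 3.1.** *Let $d\ge3$ and $\varepsilon>0$, and let $A\in S^d(\mathbb R^N)$ have rational entries. If $d$ is even, assume that $A$ lies in the interior of $\mathcal C_d$. Then there is a number $k$ such that, in infinitely many dimensions, some robust ETF tensor of redundancy at most $k+1$ contains an $\varepsilon$-copy of $A$.*

For odd $d$ we can also control the size of the frame. Write a form with integer coefficients as a sum of monomials with coefficients $\pm1$, repeating monomials as needed. Its *weight* is the maximum, over the variables, of the sum of the exponents of that variable.

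**Theorem 3.2.** *Let $d\ge3$ be odd and $\varepsilon>0$, and let $W$ be a positive integer. There are constants $k$ and $C$, depending only on $d,\varepsilon,W$, with the following property. Every integer form of degree $d$ in $N$ variables with weight at most $W$ has an $\varepsilon$-copy in a robust ETF tensor of redundancy at most $k+1$ and dimension $n\le CN^2$.*

The proof has three steps. We first write a multiple of $A$ as a sum of forms, each of which can be produced at a single point of a Steiner system. We then replace each variable by many blocks, and join these blocks pseudorandomly in order to obtain (1.2). Lastly, we complete the system.

### 3.1 Patterns

Let $L=2^j-1\ge3$. A *pattern* $\pi$ of size $L$ assigns a sign $\xi_a$ and an index $i(a)\in\{1,\dots,N\}$ to each nonzero $a\in\mathbb F_2^j$. We set
$$F_\pi(y)=\sum_{a\ne0}\xi_a\,y_{i(a)}\chi_a,\qquad S_\pi(y)=\mathbb E\,F_\pi(y)^d.$$
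The form $S_\pi$ has integer coefficients. Let $\omega=1$ if $d$ is even, and $\omega=0$ if $d$ is odd.

**Lemma 3.3.** *Let $A$ and $\varepsilon$ be as in Theorem 3.1. There are positive integers $L,Q,\Delta$ with $4\Delta L^{d-3}\le\varepsilon Q$, and a finite list of patterns of size $L$, such that each index $i$ occurs $\Delta_i\le\Delta$ times in total and*
$$QA(y)=\sum_\pi S_\pi(y)+\omega\sum_{i=1}^N(2\Delta-\Delta_i)\,y_i^d.\tag{3.1}$$

*Proof.* First fix $w\in\mathbb R^N$ with $\|w\|_1=1$. Independently for each $a$, choose $i(a)=i$ with probability $|w_i|$, and let $\xi_a$ be the sign of $w_{i(a)}$. The value of $F_\pi(y)$ at $h$ is $\langle f_h,y\rangle$, where
$$f_h=\sum_{a\ne0}\chi_a(h)\,\xi_a\,e_{i(a)}.$$
The mean of $f_0$ is $Lw$, and the mean of every other $f_h$ is $-w$.

By Hoeffding's inequality and a union bound, for large $j$ there is a pattern for which every coordinate of every $f_h$ is within $L^{0.6}$ of its mean. The terms with $h\ne0$ then contribute $O(L^{1+0.6d})=o(L^d)$ to the coefficients of $\sum_h\langle f_h,y\rangle^d$. Writing $S'_\pi=S_\pi-\omega\sum_ay_{i(a)}^d$, we obtain
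$$L^{1-d}S'_\pi\longrightarrow\langle w,y\rangle^d\qquad\text{as }j\to\infty.\tag{3.2}$$

The $d$-th powers span $S^d(\mathbb R^N)$, and $A$ is an interior point of $\mathcal C_d$. So subtracting from $A$ a small multiple of the sum of a spanning set of powers leaves it in $\mathcal C_d$. This gives an expression
$$A=\sum_\tau\theta_\tau\langle w_\tau,y\rangle^d$$
in which $\|w_\tau\|_1=1$, all $\theta_\tau$ are positive, and the powers span. Fix an integer $\Theta>\sum_\tau\theta_\tau$, and choose patterns $\pi_\tau$ satisfying (3.2) for $w_\tau$.

Since the powers span, for large $j$ the linear system
$$A-2\omega\Theta L^{2-d}\sum_iy_i^d=\sum_\tau\theta'_\tau\,L^{1-d}S'_{\pi_\tau}$$
has a solution $\theta'$ close to $\theta$. The system is rational, so we may take $\theta'$ rational and positive, with sum at most $\Theta$.

Choose $Q$ so that $\Delta=Q\Theta L^{2-d}$ and all $\mu_\tau=Q\theta'_\tau L^{1-d}$ are integers. The list with $\mu_\tau$ copies of $\pi_\tau$ has $L\sum_\tau\mu_\tau\le\Delta$ positions in total, and it satisfies (3.1). Finally, $4\Delta L^{d-3}/Q=4\Theta/L$, which is at most $\varepsilon$ for large $j$. ∎

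### 3.2 Offsets

**Lemma 3.4.** *Fix $L=2^j-1$ and a finite set of colors. For all large $K$, with $M=2K^3$, there are elements $\lambda(\kappa,u,a)\in\mathbb Z_M$, indexed by colors $\kappa$, integers $1\le u\le K$ and nonzero $a\in\mathbb F_2^j$, such that:*

1. *the differences $\lambda(\kappa,u,a)-\lambda(\kappa,u,b)$, over all $\kappa,u$ and ordered pairs $a\ne b$, are distinct;*
2. *for all $\kappa$, all $a\ne b$ and all nontrivial characters $\psi$ of $\mathbb Z_M$,*
$$\Big|\sum_u\psi\big(\lambda(\kappa,u,a)-\lambda(\kappa,u,b)\big)\Big|\le K/L^2.$$

*Proof.* Choose the elements independently and uniformly. There are $O(K^2)$ possible coincidences in (1), and each has probability at most $2/M$. There are $O(K^3)$ sums in (2), and by Hoeffding's inequality each is too large with probability at most $4e^{-K/(4L^4)}$. The total probability of failure tends to zero. ∎

Exchanging $a$ and $b$ negates a difference. So (1) also shows that no difference equals $0$ or $M/2$.

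### 3.3 Proof of the embedding theorems

**Proposition 3.5.** *Given $d,L,\Delta$, there are constants $k$ and $C$ with the following property. Suppose that $A\in S^d(\mathbb R^N)$ satisfies (3.1) for some $Q>0$ and some list of patterns of size $L$ with all $\Delta_i\le\Delta$. Put $\varepsilon=4\Delta L^{d-3}/Q$. Then $A$ has an $\varepsilon$-copy in robust ETF tensors of redundancy at most $k+1$ in infinitely many dimensions, one of which is at most $CN^2$.*

*Proof.* Each entry of the list shares an index with fewer than $L\Delta$ other entries. So we can give each entry $\pi$ one of $L\Delta$ colors $\kappa_\pi$, in such a way that entries sharing an index have different colors. Apply Lemma 3.4 with $K\ge\max(L,2^{d-2})$, and set
$$k=2K\Delta-2^{d-2}+1.$$
This number is odd. Both $M$ and $k$ depend only on $d,L,\Delta$.

**The frame.** We create *special* blocks $B(i,t)$, for $1\le i\le N$ and $t\in\mathbb Z_M$. They are filled with three kinds of points.

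- For each entry $\pi$, each $1\le u\le K$ and each $t\in\mathbb Z_M$, there is a *pattern point*. It lies on the $L$ blocks $B(i(a),\,t+\lambda(\kappa_\pi,u,a))$, and they carry the signed characters $\xi_a\chi_a$ at this point.
- If $d$ is even, each pair of blocks $B(i,t)$, $B(i,t+M/2)$ shares one *double point*. They carry two distinct nontrivial characters there.
- Each special block is filled up to size $k$ with *private points*, which lie on no other special block.

The block $B(i,t)$ has $K\Delta_i\le k-1$ pattern points, so the last step is possible. For even $d$ it has exactly $K(2\Delta-\Delta_i)-2^{d-2}$ private points.

Two special blocks share at most one point. Indeed, suppose that $B(i,t)$ and $B(i',t')$ share a pattern point. Then $t-t'$ determines its color, the value of $u$ and the two positions, by Lemma 3.4(1). The color and $i$ determine the entry $\pi$, and then $t$ determines the point. Also $t-t'\ne M/2$, so these two blocks share no double point.

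We now have a partial Steiner system on at most $kMN$ points. Let $s$ be a large multiple of the order of $2$ modulo $k$, and let $r=2^s-1$. Complete the system by Lemma 2.2. View $\mathbb F_2^j$ as a subspace of $\mathbb F_2^s$, and extend the assignment of characters arbitrarily at every point. By Lemma 2.1 we obtain a robust ETF tensor. The smallest permitted $s$ gives $\nu=O(N)$, and hence $n=O(N^2)$.

**Invariance.** For $y\in\mathbb R^N$, let $x=Jy$ have coordinate $y_i$ on each block $B(i,t)$, and coordinate $0$ on all non-special blocks. At points added by Lemma 2.2 we have $F_p(x)=0$. Since $d\ge3$, these points contribute to neither (2.1) nor (2.2).

At an old point $p$, any product of $d-1$ characters of special blocks is, up to sign, either $1$ or the character of a special block through $p$. At pattern points and private points this holds because these characters form a group together with $1$. At double points it holds because $d-1$ is odd.

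By (2.2) and orthogonality of characters, the matrix $H=T_0\cdot x^{d-2}$ therefore has no entries joining a special block to a non-special one. In particular, $T_0\cdot x^{d-1}=Hx$ is supported on the special blocks.

We now evaluate (2.1) at $B(i,t)$. For each $\pi$, each $u$ and each $a$ with $i(a)=i$, exactly one pattern point of type $(\pi,u)$ has this block in position $a$. Together, the pattern points contribute
$$K\sum_\pi\sum_{a:\,i(a)=i}\xi_a\,\mathbb E\big[F_\pi(y)^{d-1}\chi_a\big]=\frac Kd\sum_\pi\partial_iS_\pi(y).$$
A private point contributes $\omega y_i^{d-1}$. A double point contributes $2^{d-2}y_i^{d-1}$, because $(\chi+\chi')^{d-1}=2^{d-2}(\chi+\chi')$ for even $d$. Comparing with (3.1), we get
$$T_0\cdot(Jy)^{d-1}=KQ\,J(A\cdot y^{d-1}).\tag{3.3}$$

**The normal directions.** Assume $\|y\|_\infty\le1$, and let $z$ be orthogonal to the image of $J$. Write $z=z'+z''$, with $z'$ supported on the special blocks and $z''$ on the others. We have seen that $\langle z',Hz''\rangle=0$.

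We have $|F_p(x)|\le L$ at every point, and each non-special block contains at most two old points. So (2.2) gives
$$|\langle z'',Hz''\rangle|\le2L^{d-2}\|z''\|^2\le4K\Delta L^{d-3}\|z''\|^2.$$

Next consider $z'$, and write $z_i(t)$ for its coordinate on $B(i,t)$. Each function $z_i$ has sum zero on $\mathbb Z_M$. At private points $|F_p(x)|\le1$, and at double points $|F_p(x)|\le2$. By the counts above, these points contribute at most $2K\Delta\|z'\|^2$ to (2.2) in absolute value.

The pattern points belonging to $\pi$ contribute
$$\sum_{a,b}\xi_a\xi_b\,\mathbb E\big[F_\pi(y)^{d-2}\chi_{a+b}\big]\sum_{u,t}z_{i(a)}\big(t+\lambda(\kappa_\pi,u,a)\big)\,z_{i(b)}\big(t+\lambda(\kappa_\pi,u,b)\big).$$
We bound the terms in two cases.

- Let $a=b$. The inner sum equals $K\|z_{i(a)}\|^2$. The expectation is $0$ for $d=3$, and it is at most $L^{d-4}\,\mathbb EF_\pi^2\le L^{d-3}$ in absolute value for $d\ge4$.
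- Let $a\ne b$. The expectation is at most $L^{d-2}$ in absolute value. Expand $z_{i(a)}$ and $z_{i(b)}$ in characters of $\mathbb Z_M$. The trivial character is absent, so Lemma 3.4(2) bounds the inner sum by $KL^{-2}\|z_{i(a)}\|\|z_{i(b)}\|$.

By the Cauchy–Schwarz inequality, the contribution of $\pi$ is at most $2KL^{d-3}\sum_a\|z_{i(a)}\|^2$ in absolute value. Summing over the list gives at most $2K\Delta L^{d-3}\|z'\|^2$. Altogether,
$$|\langle z,Hz\rangle|\le4K\Delta L^{d-3}\|z\|^2=KQ\,\varepsilon\,\|z\|^2.\tag{3.4}$$

Put $U=J/\sqrt M$. By homogeneity, (3.3) and (3.4) give (1.1) and (1.2) for $T_0$, with $c=KQM^{1-d/2}$. Since $T$ is a positive multiple of $T_0$, the proposition follows. ∎

*Proof of Theorem 3.1.* Combine Lemma 3.3 with Proposition 3.5. ∎

*Proof of Theorem 3.2.* Apply Lemma 3.3 to the monomial $y_1\cdots y_d$, with $\varepsilon/W$ in place of $\varepsilon$, to obtain $L,Q,\Delta$ and a list of patterns. Substituting signed variables, possibly repeated, for $y_1,\dots,y_d$ turns patterns into patterns. Make one such substitution for each of the $\pm$ monomials in the given form, and concatenate the resulting lists. Since $\omega=0$, equation (3.1) holds with the same $Q$. Each index occurs at most $W\Delta$ times, so Proposition 3.5 applies with $W\Delta$ in place of $\Delta$. ∎

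## 4 ETF tensors of odd order

### 4.1 Polynomial dynamics

**Theorem 4.1.** *For each odd $d\ge3$ there is a number $k$ with the following property. Let $f:\mathbb R^N\to\mathbb R^N$ be a polynomial map with coefficients in $\mathbb Z[1/2]$. Let $X$ be a nonempty compact set with $f(X)\subset\operatorname{int}X$. Then there are a robust ETF tensor $T\in S^d(\mathbb R^n)$ of redundancy at most $k+1$, an integer $\ell\ge1$, a number $\rho>0$, and smooth coordinates $(x,z)\in\mathbb R^N\times\mathbb R^{n-N-1}$ on an open hemisphere, such that:*

1. *$\varphi^\ell(x,0)=(f(x),0)$ for all $x$;*
2. *$\varphi^\ell$ maps $X\times\{\|z\|\le\rho\}$ into itself, and multiplies $\|z\|$ by at most $1/2$ on this set.*

We will build a form of bounded weight whose power method passes the state around a cycle of layers, performing one arithmetic operation at each step.

*Proof.* After conjugating $f$ by a power of $2$, we may assume $X\subset[-1,1]^N$. Compute $f$ by a program $g_0,\dots,g_{\ell-1}$ acting on $w\ge N$ real registers. Each step is either the identity, or replaces one register by one of
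$$0,\quad1,\quad\pm x_a,\quad x_a/2,\quad x_a+x_b,\quad x_ax_b.$$
The program maps $(x,0)$ to $(f(x),0)$. It finishes by setting the last $w-N$ registers to $0$, and then performing $q$ identity steps. The number $q\ge\max(4,\log_2w)$ will be chosen below.

Introduce further variables $o_1,\dots,o_w$, and define a map $P_t:\mathbb R^{2w}\to\mathbb R^{2w}$, homogeneous of degree $d-1$, as follows. The new $o_i$ is $o_{\lceil i/2\rceil}^{d-1}$. The new $x_i$ is the $i$-th coordinate of $g_t$, homogenized to degree $d-1$ using $o_i$. Thus $P_t(\mathbf1,x)=(\mathbf1,g_t(x))$.

For $Y=(Y_t)_{t\in\mathbb Z_\ell}$ with *layers* $Y_t\in\mathbb R^{2w}$, let
$$A(Y)=2\sum_t\langle P_t(Y_t),Y_{t+1}\rangle.$$
Each coordinate of $2P_t$ is a sum of at most four $\pm$ monomials, and each variable enters at most three coordinates. So $A$ has weight at most $12d$. By Theorem 3.2, with $\varepsilon=1/(d(d-1))$, it has an $\varepsilon$-copy in a robust ETF tensor $T$ whose redundancy is bounded in terms of $d$ alone.

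The map $\Phi=\frac12\nabla A$ is given by
$$\Phi(Y)_t=P_{t-1}(Y_{t-1})+DP_t(Y_t)^\top Y_{t+1}.$$
If $Y$ is supported in layer $t$, then $\Phi(Y)$ is supported in layer $t+1$, where it equals $P_t(Y_t)$.

Let $E_0$ be the subspace of layer $0$ in which all $o_i$ are equal and the last $w-N$ registers vanish. Then $\Phi^\ell$ maps all of layer $0$ into $E_0$. It sends $Y(x)=(\mathbf1,(x,0))\in E_0$ to $Y(f(x))$.

Now let $Y$ be supported in layer $t$. Since $DP_{t'}(0)=0$ for every $t'$, the derivative $D\Phi(Y)$ acts on the other layers as follows. It maps layer $t+1$ into layer $t$, maps layer $t-1$ into itself, and annihilates every layer other than $t-1,t,t+1$. Measured relative to the occupied layer, a perturbation thus moves from position $+1$ to $-1$, then to $-2$, and then vanishes. As $\ell\ge4$, it follows that $D\Phi^\ell(Y(x))$ maps the whole space into $E_0$.

Let $\widehat\Phi(\zeta)=\frac d{2c}\,T\cdot\zeta^{d-1}$, so that $\widehat\Phi\circ U=U\circ\Phi$. By (1.3), the derivative of $\widehat\Phi$ at $UY$ has norm at most $\frac12\|Y\|_\infty^{d-2}$ on $E^\perp$. For $x\in X$, the orbit of $Y(x)$ is bounded during the computation, uniformly in $x$ and $q$. It has sup norm $1$ during the last $q$ steps. So for large $q$, the derivative of $\widehat\Phi^\ell$ at $UY(x)$ has norm at most $1/4$ on $E^\perp$.

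Give the unit vector in the direction of $UY(x)+z$, where $z\in(UE_0)^\perp$, the coordinates $(x,z)$. These coordinates cover an open hemisphere, and (1) holds.

The space $(UE_0)^\perp$ is the orthogonal sum of $U(E_0^\perp)$ and $E^\perp$. At a point $(x,0)$ with $x\in X$, consider the derivative in $z$ of the $z$-component of $\varphi^\ell$. It vanishes on the first summand, and has norm at most $1/4$ on the second. Since $X$ is compact and $f(X)\subset\operatorname{int}X$, statement (2) holds for small $\rho$. ∎

For example, the theorem applies to $f(x)=x^2-7/4$ on $X=[-15/8,15/8]$. This map has a point of period three, and hence points of every period.

### 4.2 The number of robust eigenvectors

**Theorem 4.2.** *For each odd $d\ge5$ there are constants $k$ and $c_0>0$ such that, for infinitely many $n$, some robust ETF tensor in $S^d(\mathbb R^n)$ with at most $(k+1)n$ frame vectors has at least $2^{c_0\sqrt n}$ pairwise non-parallel robust eigenvectors.*

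*Proof.* For a suitable fixed $D$ and infinitely many $N$, there is a $D$-regular graph on $N$ vertices whose normalized adjacency matrix $G$ has all eigenvalues but one of modulus at most $1/d$; see [8]. Let $\tau>0$ be a small rational number, and put $\beta=1-(5d-8)\tau^2/8$. For $o,x\in\mathbb R^N$, define
$$A(o,x)=\sum_{i=1}^N\Big(\beta\,(Go)_i^d+\frac{3d}4\,o_i^{d-2}x_i^2-\frac d{8\tau^2}\,o_i^{d-4}x_i^4\Big).$$
The two components of the map $y\mapsto A\cdot y^{d-1}$ are, with powers taken coordinatewise,
$$\beta\,G(Go)^{d-1}+\tfrac{3(d-2)}4\,o^{d-3}x^2-\tfrac{d-4}{8\tau^2}\,o^{d-5}x^4,\qquad\tfrac32\,o^{d-2}x-\tfrac1{2\tau^2}\,o^{d-4}x^3.$$
So each of the $2^N$ vectors $y=(\mathbf1,x)$ with $x\in\{\pm\tau\}^N$ is a fixed point of this map.

The derivative at such a point is symmetric. It differs from $(d-1)G^2\oplus0$ by $O(\tau)$ in operator norm, uniformly in $N$. Fix $\tau<1$ small enough, depending only on $d$. By Weyl's inequality, all eigenvalues but one then have modulus less than $1/2$. The remaining eigenvalue is $d-1$, with eigenvector $y$, by homogeneity.

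A fixed integer multiple of $A$ is an integer form whose weight is bounded independently of $N$. So Theorem 3.2 gives a $(1/d)$-copy of $A$ with bounded redundancy and $n=O(N^2)$. By (1.3), the derivative of $\varphi$ at each $Uy/\|y\|$ has norm less than $1$. These $2^N$ eigenvectors are therefore robust. ∎

## 5 ETF tensors of even order

For even $d$ the form $T$ is convex, and the power method increases it, as observed by Kofidis and Regalia [9]. More precisely, for a unit vector $x$,
$$T(\varphi(x))-T(x)\ge d\,\langle T\cdot x^{d-1},\varphi(x)-x\rangle=\tfrac d2\,\|T\cdot x^{d-1}\|\,\|\varphi(x)-x\|^2.\tag{5.1}$$
Here $\|T\cdot x^{d-1}\|\ge T(x)$ is bounded away from zero, since the frame spans $\mathbb R^n$. So every limit point of an orbit is an eigenvector, and Theorem 4.1 has no analogue. The attracting sets of eigenvectors can still be complicated.

**Theorem 5.1.** *Let $d\ge4$ be even.*

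1. *Let $V\subset\mathbb R^N$ be a nonempty compact set defined by polynomial equations with rational coefficients. Some robust ETF tensor of order $d$ has a set $Z$ of unit eigenvectors, homeomorphic to $V$, with arbitrarily small $\varphi$-invariant neighborhoods in which every orbit approaches $Z$.*
2. *For every $\kappa>0$, some robust ETF tensor of order $d$ has a robust eigenvector $x_*$ with the following property. For every small $\rho>0$, there is a starting vector at distance $\rho$ from $x_*$ whose orbit stays at distance at least $\rho/2$ from $x_*$ for $\lfloor\rho^{-\kappa}\rfloor$ steps.*

*Proof.* (1) By adding coordinates for monomials, we may assume that the equations of $V$ have degree at most two. Homogenize them to quadratic forms $q_i$ in $y=(y_0,\dots,y_N)$. The set $Z_0$ of their common unit zeros with $y_0>0$ is homeomorphic to $V$.

The form $\|y\|^d$ is a positive multiple of $\int\langle w,y\rangle^d\,dw$, taken over the unit sphere. Hence every nonzero linear functional that is nonnegative on $\mathcal C_d$ is positive on $\|y\|^d$, and this form is an interior point of $\mathcal C_d$. For small rational $\eta>0$, so is
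$$A(y)=\|y\|^d-\eta\,\|y\|^{d-4}\sum_iq_i(y)^2.$$
Apply Theorem 3.1 with $\varepsilon=1/(d(d-1))$, and let $Z=UZ_0$.

Consider a unit vector $x=Uy+z$ with $z\in E^\perp$, and expand $T(x)$ in $z$. The linear term vanishes by (1.1), and the quadratic term is bounded by (1.2). Since $\|y\|^d\le1-\|z\|^2$, we obtain
$$c^{-1}T(x)\le1-\tfrac12\|z\|^2-\eta\,\|y\|^{d-4}\sum_iq_i(y)^2+O(\|z\|^3).$$
So $Z$ has a compact neighborhood $\mathcal N$ in the sphere on which $T\le c$, with equality exactly on $Z$. In particular, the points of $Z$ are eigenvectors, and they are fixed by $\varphi$.

The neighborhoods $\Omega_\delta=\{x\in\mathcal N:T(x)\ge c-\delta\}$ shrink to $Z$ as $\delta\to0$. For small $\delta$ we have $\varphi(\Omega_\delta)\subset\mathcal N$, and therefore $\varphi(\Omega_\delta)\subset\Omega_\delta$ by (5.1). A polynomial has finitely many critical values on the sphere. So for small $\delta$ all eigenvectors in $\Omega_\delta$ lie in $Z$, and every orbit in $\Omega_\delta$ approaches $Z$.

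(2) Choose $N$ with $2^N>1+\kappa/2$. Apply the construction above to the quadratic forms $y_0y_{i+1}-y_i^2$, for $1\le i<N$, together with $y_N^2$. Then $Z$ is the single point $x_*=Ue_0$, which is robust by (1).

Start at the unit vector $x_0$ in the direction of $U(1,t,t^2,t^4,\dots,t^{2^{N-1}})$, where $t>0$ is chosen so that $\|x_0-x_*\|=\rho$. Then $t$ is comparable to $\rho$, and $c-T(x_0)=O(\rho^{2^{N+1}})$. The orbit stays in $\mathcal N$. So by (5.1), the squares of all its step lengths sum to $O(\rho^{2^{N+1}})$. By the Cauchy–Schwarz inequality, the first $\lfloor\rho^{-\kappa}\rfloor$ steps have total length $O(\rho^{2^N-\kappa/2})$. This is less than $\rho/2$ for small $\rho$. ∎
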